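# Strong Convergence of a Restarted Ishikawa Iteration with Errors for Weakly Compact Strictly Pseudocontractive Mappings in Arbitrary Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $K$ be a nonempty closed convex subset of an arbitrary real Banach space, and let $T:K\to K$ be strictly pseudocontractive in the duality-mapping form of the Browder–Petryshyn definition. We prove that $I-T$ is demiclosed, with no convexity or smoothness assumption on the norm. In particular, $T$ has a fixed point whenever $K$ is weakly compact. We then consider the Ishikawa iteration with errors in both steps, restarted from adaptively chosen convex combinations of earlier iterates. If $T$ is weakly compact and has a fixed point, this sequence converges strongly to a fixed point, under summability conditions that include $\sum\alpha_n=\infty$ and $\sum\alpha_n^2<\infty$. The same holds for Lipschitz pseudocontractive mappings with a fixed point in every space having the fixed point property for nonexpansive mappings. Without restarts, the iteration can fail to converge even weakly in a 2-uniformly smooth space.

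**Key Words:** Ishikawa iteration with errors, strictly pseudocontractive mapping, demiclosedness principle, weak compactness, restart, strong convergence.

**MR Subject Classification:** 47H09, 47H10, 47J26, 46B10.

## 1. Introduction

Throughout, $E$ is a real Banach space and $K$ is a nonempty closed convex subset of $E$. The normalized duality mapping is
$$J(x)=\{f\in E^*:\langle x,f\rangle=\|x\|^2=\|f\|^2\}.$$
For $T:K\to K$ we write $A=I-T$, and $F(T)$ denotes the set of fixed points of $T$.

**Definition 1.1.** The mapping $T$ is *strictly pseudocontractive* [3, 15] if there is a constant $\lambda>0$ such that, for all $x,y\in K$, some $j\in J(x-y)$ satisfies
$$\langle Ax-Ay,j\rangle\ge\lambda\|Ax-Ay\|^2. \tag{1.1}$$
It is *pseudocontractive* if this holds with $\lambda=0$.

**Definition 1.2.** The mapping $T$ is

(i) *compact* (*weakly compact*) if it sends bounded sets to relatively compact (relatively weakly compact) sets;

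(ii) *demicompact* if every bounded sequence $\{x_n\}$ for which $\{Ax_n\}$ converges has a convergent subsequence.

The mapping $A$ is *demiclosed* if $x_n\rightharpoonup x$ and $Ax_n\to w$ imply $Ax=w$. The space $E$ has the *fixed point property* if every nonexpansive self-mapping of a nonempty bounded closed convex subset has a fixed point.

**Remark 1.1.** Strictly pseudocontractive mappings are Lipschitz. They are therefore automatically weakly compact when $E$ is reflexive.

In 2001, Osilike and Udomene gave the following result.

**Theorem 1.1** [15]. *Let $E$ be $q$-uniformly smooth and uniformly convex, and let $T$ be strictly pseudocontractive. Then $I-T$ is demiclosed at zero. If $F(T)\ne\emptyset$, the Ishikawa iterates with suitably restricted parameters converge weakly to a fixed point.*

They also obtained strong convergence for demicompact $T$ without uniform convexity. Zeng, Lee and Wong [20] admitted errors in the outer step. Their scheme is the case $\theta_n=0$ of the iteration of Xu [19]:
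$$\begin{cases}y_n=(1-\beta_n-\theta_n)x_n+\beta_nTx_n+\theta_nv_n,\\ x_{n+1}=(1-\alpha_n-\gamma_n)x_n+\alpha_nTy_n+\gamma_nu_n.\end{cases}\tag{1.2}$$
Here $\{u_n\}$ and $\{v_n\}$ are bounded in $K$, the parameters are nonnegative, $\alpha_n+\gamma_n\le1$ and $\beta_n+\theta_n\le1$. They state the following result (see also Remark 3.4).

**Theorem 1.2** [20]. *Let $E$ be $q$-uniformly smooth, and let $T$ be strictly pseudocontractive, compact or demicompact, with $F(T)\neq\emptyset$. If $\theta_n=0$, the other parameters are suitably restricted, and $\{x_n\}$ is bounded, then $\{x_n\}$ converges strongly to a fixed point.*

The usual ways of removing compactness rely on the geometry of the norm. Anchored methods use conditions such as uniform Gâteaux differentiability [6, 17]. The projection method of [12] uses uniform convexity and smoothness. Conversely, Chidume, Abbas and Ali [5] treat general Banach spaces with square-summable steps, but need a compactness condition for strong convergence.

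We remove the geometric assumptions and weaken compactness to weak compactness at the same time. Our parameters satisfy
$$\sum_n\alpha_n=\infty,\qquad \sum_n\varepsilon_n<\infty,\quad\text{where }\ \varepsilon_n=\alpha_n(\alpha_n+\beta_n+\theta_n)+\gamma_n. \tag{1.3}$$
Fix times $1=n_0<n_1<\cdots$ with $\sum_{n=n_m}^{n_{m+1}-2}\alpha_n\ge1$ for all $m$. Fix also probability vectors $c^k\in\mathbb R^k$, $k\geq 1$, such that every rational probability vector, padded with zeros, equals $c^k$ for infinitely many $k$. These choices do not depend on $E$, $K$ or $T$.

**Definition 1.3.** The *restarted Ishikawa iteration* starts at any $x_1\in K$ and follows (1.2), except that $x_{n_1},x_{n_2},\dots$ are defined as follows. We keep a list of marks $1=\sigma_0<\sigma_1<\dots<\sigma_h$, initially with $h=0$. At time $n=n_m$, $m\ge1$:

1. Let $i$ be the least index in $\{1,\dots,h\}$ such that
$$\max_{\sigma_i\le l<n}\|x_l-x_{\sigma_i}\|>2^{-i}. \tag{1.4}$$
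If there is none, let $i=h+1$. We call $i$ the *level* of this restart.
2. Let $k$ be the number of restarts of level $i$ after time $\sigma_{i-1}$, including the present one. Put
$$x_n=\sum_{l=1}^k c^k_l\,x_{\sigma_{i-1}+l-1}.$$
3. Keep $\sigma_0,\dots,\sigma_{i-1}$, discard the other marks, and put $\sigma_i=n$ and $h=i$.

Step 2 uses only earlier iterates, since $k\le n-\sigma_{i-1}$. Thus the method requires only values of $T$, convex combinations and norms.

Our results go beyond Theorems 1.1 and 1.2 in the following respects.

(1) The demiclosedness principle for strictly pseudocontractive mappings holds in every Banach space. Every weakly compact convex set has the fixed point property for these mappings (Theorems 3.1 and 3.2). For nonexpansive mappings the latter statement is false, by Alspach's example [1].

(2) Under (1.3), the restarted iteration converges strongly for every weakly compact strictly pseudocontractive mapping with a fixed point. It also does so for Lipschitz pseudocontractive mappings with a fixed point in every space with the fixed point property (Theorem 3.3). We know of no earlier iteration using only the above operations that converges strongly in this generality, even for nonexpansive mappings.

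(3) The restarts cannot be omitted, and uniform convexity cannot be dropped from the weak convergence assertion of Theorem 1.1 (Theorem 3.5).

(4) The fixed point property for strictly pseudocontractive mappings, required in all equivalent norms, characterizes reflexivity (Theorem 3.6).

There are two limitations. Condition (1.3) excludes the constant steps allowed in [15, 20]. Also, the restart rule is an exhaustive search with backtracking, in the manner of finite-injury arguments in computability theory, and it gives no rate. No computable rate of convergence is possible in general, even in Hilbert space [13].

## 2. Preliminaries

If $\lambda>0$, then (1.1) gives $\|Ax-Ay\|\le\lambda^{-1}\|x-y\|$. From now on $T$ is Lipschitz and pseudocontractive, and $L\ge1$ is a Lipschitz constant for both $T$ and $A$.

Since $J$ may be multivalued, we need the following observation.

**Lemma 2.1.** *If $T$ is strictly pseudocontractive, then (1.1) holds for every $j\in J(x-y)$.*

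**Proof.** Put $v=Ax-Ay$. For $0<t<1$, the points $x_t=x-tAx$ and $y_t=y-tAy$ lie in $K$, and $x_t-y_t=x-y-tv$. Put $v_t=Ax_t-Ay_t$, and choose $j_t\in J(x_t-y_t)$ as in (1.1). For any $j\in J(x-y)$, monotonicity of $J$ gives $\langle tv,j-j_t\rangle\ge0$. Hence
$$\langle v,j\rangle\ge\langle v,j_t\rangle\ge\lambda\|v_t\|^2-\|v-v_t\|\,\|x_t-y_t\|.$$
Let $t\to0$. ∎

We next recall the semigroup generated by $-A$. For $x\in K$, the equation
$$\xi(t)=e^{-t}x+\int_0^te^{s-t}T\xi(s)\,ds$$
has a unique continuous solution $\xi:[0,\infty)\to K$. Indeed, the right side belongs to $K$ by convexity, and the contraction principle applies on successive intervals of length $1/(2L)$. Write $S(t)x=\xi(t)$, so that $\xi'=-A\xi$.

By Kato's lemma [9], for almost every $t$ and every $j\in J(S(t)x-S(t)y)$,
$$\frac{d}{dt}\|S(t)x-S(t)y\|^2=-2\langle AS(t)x-AS(t)y,j\rangle. \tag{2.1}$$
Thus each $S(t)$ is nonexpansive. Applying this to $x$ and $S(h)x$ and letting $h\to0$ shows that $\|AS(t)x\|$ is nonincreasing in $t$. Integration then gives
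$$\|S(t)x-S(s)x\|\le|t-s|\,\|Ax\|,\qquad \|S(t)x-x+tAx\|\le\tfrac12Lt^2\|Ax\|. \tag{2.2}$$
In particular, the nonexpansive mapping $U=S(1/L)$ satisfies
$$\|Ax\|\le2L\|x-Ux\|. \tag{2.3}$$
If $T$ is strictly pseudocontractive and $p\in F(T)$, integrating (2.1) with $y=p$ also gives
$$2\lambda t\,\|AS(t)x\|^2\le\|x-p\|^2. \tag{2.4}$$

The following result is needed only in Theorem 3.6.

**Theorem 2.1** [16, 18]. *If $E$ is not reflexive, there are a bounded basic sequence $\{e_n\}$ in $E$ and $f\in E^*$ such that $f(e_n)=1$ for all $n$.*

There we also use the standard fact that an equivalent norm on a closed subspace extends to an equivalent norm on the whole space.

## 3. Main Results

The first lemma replaces uniform convexity. It rests on the fact that one functional norms all subsegments of a given segment.

**Lemma 3.1.** *Let $T$ be strictly pseudocontractive. For $x,y\in K$ and every $z$ in the segment $[x,y]$,*
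$$\lambda\|Az-Ax\|^2\le\|Ax-Ay\|\,\|x-y\|. \tag{3.1}$$

**Proof.** By continuity we may assume $z=(1-t)x+ty$ with $0<t<1$. Take $j\in J(x-y)$. Then $tj\in J(x-z)$ and $(1-t)j\in J(z-y)$. Lemma 2.1 yields
$$\langle Ax-Az,j\rangle\ge\frac\lambda t\|Ax-Az\|^2,\qquad \langle Az-Ay,j\rangle\ge0.$$
Adding these inequalities proves (3.1). ∎

**Lemma 3.2.** *Let $T$ be Lipschitz and pseudocontractive, and assume (1.3). Let $\{x_n\}$ be generated by (1.2), with or without restarts.*

*(a) If $F(T)\ne\emptyset$, then $\{x_n\}$ is bounded.*

*Suppose that $\{x_n\}$ is bounded. Then there are numbers $\eta_n\downarrow0$ with the following properties.*

*(b) If $n\le l$ and no restart occurs in $(n,l]$, then*
$$\|x_l-S(\alpha_n+\dots+\alpha_{l-1})x_n\|\le\eta_n.$$

*(c) If $p\in F(T)$, $n\le l$, and all restarts in $(n,l]$ use only iterates of index at least $n$, then*
$$\|x_l-p\|\le\|x_n-p\|+\eta_n.$$

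*(d) For the restarted iteration there are indices $l_m\ge n_m$ such that $\|x_{l_m}-Ux_{n_m}\|\to0$.*

**Proof.** A step of (1.2) can be written as
$$x_{n+1}=x_n-\alpha_nAx_n+\alpha_n(Ty_n-Tx_n)+\gamma_n(u_n-x_n),$$
where $\|y_n-x_n\|\le\beta_n\|Ax_n\|+\theta_n\|v_n-x_n\|$. The mapping $A$ is Lipschitz, and $\{u_n\}$, $\{v_n\}$ are bounded. By (2.2), there is therefore a constant $M_0$ such that every such step satisfies
$$\|x_{n+1}-S(\alpha_n)x_n\|\le M_0\varepsilon_n(1+\|x_n\|). \tag{3.2}$$

Let $p\in F(T)$ and put $d_n=1+\|p\|+\max_{l\le n}\|x_l-p\|$. Since $S(t)$ is nonexpansive and fixes $p$, a step of (1.2) gives $d_{n+1}\le(1+M_0\varepsilon_n)d_n$. A restart gives $d_{n+1}=d_n$. This proves (a).

Now let $\{x_n\}$ be bounded. Put $M=M_0\sup_n(1+\|x_n\|)$ and $\eta_n=M\sum_{k\ge n}\varepsilon_k$. Part (b) follows by iterating (3.2).

For (c), induction on $l$ gives
$$\max_{n\le k\le l}\|x_k-p\|\le\|x_n-p\|+M\sum_{k=n}^{l-1}\varepsilon_k.$$
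Here we use (3.2) at ordinary steps and convexity of the norm at restarts.

For (d), let $l_m$ be the least index for which $\alpha_{n_m}+\dots+\alpha_{l_m-1}\ge1/L$. The choice of the restart times ensures $l_m<n_{m+1}$. By (b) and (2.2),
$$\|x_{l_m}-Ux_{n_m}\|\le\eta_{n_m}+\alpha_{l_m-1}\|Ax_{n_m}\|.$$
The right side tends to zero, because (1.3) implies $\alpha_n\to0$. ∎

We turn to the theorems. Once (3.1) is known, the first follows by the induction that Browder [2] used in uniformly convex spaces. Compare also the mappings of type $(\gamma)$ of Bruck [4] and Khamsi [10].

**Theorem 3.1.** *Let $E$ be any real Banach space, and let $T:K\to K$ be strictly pseudocontractive. Then $I-T$ is demiclosed, and $F(T)$ is closed and convex.*

**Proof.** The assertion about $F(T)$ follows from continuity and (3.1).

Suppose that $x_n\rightharpoonup x$ and $Ax_n\to w$. Let $D$ be the diameter of $\{x_n\}$. Given $\delta_1>0$, choose positive numbers $\delta_2,\delta_3,\dots$ with
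$$\delta_{k+1}+(2D\delta_{k+1}/\lambda)^{1/2}\le\delta_k.$$
Choose a subsequence $\{z_k\}$ with $\|Az_k-w\|\le\delta_{k+1}$. We claim that, for $k\le m$,
$$\|Az-w\|\le\delta_k\qquad\text{for all }z\in\operatorname{co}\{z_k,\dots,z_m\}.$$

This is clear for $k=m$. Suppose that it holds for $k+1$. Any $z$ as above lies on a segment $[z_k,z']$ with $z'\in\operatorname{co}\{z_{k+1},\dots,z_m\}$. Since $\|Az_k-Az'\|\le2\delta_{k+1}$, Lemma 3.1 gives
$$\|Az-w\|\le\delta_{k+1}+(2D\delta_{k+1}/\lambda)^{1/2}\le\delta_k.$$
The claim follows by downward induction.

By Mazur's theorem, $x$ belongs to the closed convex hull of $\{z_k\}$. Hence $\|Ax-w\|\le\delta_1$, and $\delta_1$ was arbitrary. ∎

**Theorem 3.2.** *Assume one of the following conditions:*

*(A) $T$ is strictly pseudocontractive and weakly compact;*

*(B) $T$ is Lipschitz and pseudocontractive, and $E$ has the fixed point property;*

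*(C) $T$ is Lipschitz and pseudocontractive, and is compact or demicompact.*

*Then every nonempty bounded closed convex set $C\subset K$ with $U(C)\subset C$ contains a fixed point of $T$. In particular, every strictly pseudocontractive self-mapping of a nonempty weakly compact convex set has a fixed point.*

**Proof.** Under (B), the mapping $U$ has a fixed point in $C$, and (2.3) applies.

In the other cases fix $u\in C$. For $k\ge2$, let $z_k\in C$ be the fixed point of the contraction $z\mapsto k^{-1}u+(1-k^{-1})Uz$. Then $z_k-Uz_k\to0$, so $Az_k\to0$ by (2.3).

Under (C), a subsequence of $\{z_k\}$ converges strongly, and its limit is fixed. Under (A), a subsequence of $\{Tz_k\}$ converges weakly to some $p$. The corresponding $z_k$ also converge weakly to $p$. Thus $p\in C$, and $Ap=0$ by Theorem 3.1.

For the last assertion take $C=K$. ∎

**Theorem 3.3.** *Assume (1.3) and one of the conditions (A), (B), (C). Let $\{x_n\}$ be the restarted Ishikawa iteration from any $x_1\in K$. The following are equivalent:*

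*(1) $F(T)\ne\emptyset$;*

*(2) $\{x_n\}$ is bounded;*

*(3) $\{x_n\}$ converges strongly to a fixed point of $T$.*

**Proof.** Lemma 3.2(a) gives (1)$\Rightarrow$(2), and (3)$\Rightarrow$(1) is trivial. Assume (2). We first show that each level occurs only finitely often.

Suppose not, and let $i$ be the least level that occurs infinitely often. If $i=1$, put $s=1$. Otherwise let $s$ be the time of the last restart of level less than $i$. The level rises by at most one from each restart to the next, so this restart has level $i-1$. In both cases $\sigma_{i-1}=s$ at all later times.

The restarts of level $i$ after time $s$ therefore use $c^1,c^2,\dots$ in succession. Let $Z$ be the set of rational convex combinations of $\{x_l:l\ge s\}$. Then
$$\text{each }z\in Z\text{ is the restart point of infinitely many restarts of level }i. \tag{3.3}$$

The closure $C$ of $Z$ is bounded, closed and convex. By (3.3) and Lemma 3.2(d), for each $z\in Z$ the point $Uz$ is a limit of iterates of index at least $s$. Hence $U(Z)\subset C$, and $U(C)\subset C$ by continuity. Theorem 3.2 provides $p\in C\cap F(T)$.

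Choose $z\in Z$ with $\|z-p\|<2^{-i-2}$. By (3.3), there is a restart of level $i$ at a time $n>s$ with $x_n=z$ and $\eta_n<2^{-i-2}$. Let $n'$ be the time of the next restart of level $i$.

All restarts strictly between $n$ and $n'$ have level greater than $i$. They preserve the mark $\sigma_i=n$ and use only iterates of index at least $n$. Lemma 3.2(c) gives
$$\|x_l-x_n\|\le2\|x_n-p\|+\eta_n<2^{-i}\qquad(n\le l<n').$$
So, at time $n'$, the mark $\sigma_i$ is present and (1.4) is false for $i$. This restart cannot have level $i$, a contradiction.

It follows that the levels tend to infinity. Each mark $\sigma_i$ is therefore eventually present and constant, and (1.4) is false for $i$ at all later restarts. For its final value,
$$\|x_l-x_{\sigma_i}\|\le2^{-i}\qquad\text{for all }l\ge\sigma_i.$$
Thus $\{x_n\}$ is Cauchy, with a limit $x^*\in K$. Lemma 3.2(d) gives $Ux^*=x^*$, and (2.3) gives $Tx^*=x^*$. ∎

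**Remark 3.1.** Condition (A) covers all strictly pseudocontractive mappings in all reflexive spaces. The hypothesis on $E$ in (B) is also necessary: if the theorem holds for all nonexpansive self-mappings of bounded closed convex sets, these mappings have fixed points. According to the recent preprint [14], every reflexive space has the fixed point property. With that result, (B) covers all Lipschitz pseudocontractive mappings in all reflexive spaces. None of our proofs uses [14].

**Remark 3.2.** Anchoring is known to be unreliable in nonsmooth norms, and it remains so under (A). In $\mathbb R^2$ with the $\ell_1$ norm, take $K=\mathbb R\times[0,1]$ and
$$T(s,z)=(s+g(z),0),\qquad g(z)=\tfrac14z\sin\log z,\quad g(0)=0.$$
Since $g$ is $\frac12$-Lipschitz, (1.1) holds with $\lambda=2/9$. The solution of $x=t(0,1)+(1-t)Tx$ is $\big(\frac{1-t}4\sin\log t,\ t\big)$, which has no limit as $t\to0$.

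The next two theorems describe what happens without restarts. The first admits errors in both steps, as asked at the end of [20], although under our condition (1.3).

**Theorem 3.4.** *Let $E$ be any real Banach space, and let $T$ be strictly pseudocontractive with $F(T)\ne\emptyset$. Let $\{x_n\}$ be generated by (1.2) without restarts, and assume (1.3). Then $\{x_n\}$ is bounded, $x_n-Tx_n\to0$, and every weak subsequential limit is a fixed point. If $T$ is compact or demicompact, then $\{x_n\}$ converges strongly to a fixed point.*

**Proof.** Boundedness is Lemma 3.2(a). Let $p\in F(T)$. By Lemma 3.2(b) and (2.4), for each $n$ and all large $l$,
$$\|Ax_l\|\le L\eta_n+\|x_n-p\|\Big(2\lambda\sum_{k=n}^{l-1}\alpha_k\Big)^{-1/2}.$$
Letting $l\to\infty$ and then $n\to\infty$ gives $Ax_l\to0$. By Theorem 3.1, weak subsequential limits are fixed points.

If $T$ is compact or demicompact, a subsequence converges strongly to a fixed point. By Lemma 3.2(c), the whole sequence does. ∎

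The following example uses a slow rotation through successive coordinate planes, in the spirit of Genel and Lindenstrauss [8]. The rotation drives one further coordinate back and forth along a flat part of the unit sphere.

**Theorem 3.5.** *There are a 2-uniformly smooth space $E$ isomorphic to $\ell_2$, a bounded closed convex set $K\subset E$, a nonexpansive and strictly pseudocontractive $T:K\to K$, and $x_1\in K$ with the following property. For all $\alpha_n,\beta_n\in[0,1]$ with $\sum\alpha_n=\infty$, the iteration (1.2) without errors or restarts does not converge weakly.*

**Proof.** *Step 1: the space.* Let $E=\mathbb R\times\ell_2$. Write $|\cdot|$ for Hilbert norms and $\{e_m\}$ for the usual basis of $\ell_2$. Take the unit ball
$$\{(s,z):(|s|-1)_+^2+|z|^2\le1\}.$$
The corresponding norm is
$$\|(s,z)\|=\begin{cases}|z|,&|s|\le|z|,\\ (s^2+|z|^2)/(2|s|),&|s|>|z|.\end{cases}$$
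It is nondecreasing in $|s|$ and in $|z|$, and
$$\max\{|s|/2,|z|\}\le\|(s,z)\|\le(s^2+|z|^2)^{1/2}.$$

For $x=(s,z)\ne0$ put $a(x)=(|s|-\|x\|)_+$, so that $a(x)^2+|z|^2=\|x\|^2$. Normalizing the normal to the unit sphere gives
$$J(x)=\frac{\|x\|}{\|x\|+a(x)}\,\big(a(x)\operatorname{sgn}s,\ z\big). \tag{3.4}$$
The scalar factor lies in $[\frac12,1]$. This homogeneous mapping is Lipschitz, so $E$ is 2-uniformly smooth.

Let $K=[-\frac14,\frac14]\times\{z:|z|\le1\}$. Its diameter is $2$.

*Step 2: the mapping.* For $m\ge10$ put
$$g_m(s,z)=(-1)^m\big((-1)^ms+z_m-\tfrac34\big)_+,\qquad R_{m^3}(s,z)=(s-g_m(s,z),z).$$
Let $N_m=(m+1)^3-m^3-1=3m(m+1)$ and $\varphi_{m,i}=i\pi/(2N_m)$. For $1\le i\le N_m$, let $R_{m^3+i}$ leave $s$ unchanged and replace $z$ by its Hilbert projection onto the half-space
$$\{z:z_m\sin\varphi_{m,i}\le z_{m+1}\cos\varphi_{m,i}\}.$$
This defines $R_k$ for all $k\ge1000$. Let $D_m$ leave $s$ unchanged and project $z$ onto the ball $\{z:|z+e_m|\le\sqrt2\}$.

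All these mappings are nonexpansive and map $K$ into $K$. For the projections this holds because the sets contain $0$. The first coordinate of $R_{m^3}(s,z)$ is
$$(-1)^m\min\{(-1)^ms,\tfrac34-z_m\}\in[-\tfrac14,\tfrac14].$$
If two points differ by $(r,\zeta)$, these first coordinates differ by at most $\max\{|r|,|\zeta|\}$. Since $\|(\max\{|r|,|\zeta|\},\zeta)\|=\|(r,\zeta)\|$, the mapping $R_{m^3}$ is nonexpansive.

Put $\mu_k=2^{-k^2}$ and
$$A=\sum_{k\ge1000}\mu_k(I-R_k)+\sum_{m\ge10}\mu_{(m+1)^3}(I-D_m),\qquad T=I-A.$$
The weights sum to less than one. Thus $T$ is a convex combination of nonexpansive self-mappings of $K$.

*Step 3: strict pseudocontractivity.* Let $x=(s,z)$ and $x'=(s',z')$ be distinct points of $K$. Write
$$x-x'=(r,\zeta),\qquad Ax-Ax'=(g,h),\qquad a=a(x-x').$$
If $a>0$, then $|r|>|\zeta|$, so each $g_m(x)-g_m(x')$ is zero or has the sign of $r$. Complements of Hilbert projections are firmly nonexpansive, so $\langle h,\zeta\rangle\ge|h|^2$. By (3.4),
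$$\langle Ax-Ax',J(x-x')\rangle\ge\tfrac12\big(a|g|+\langle h,\zeta\rangle\big). \tag{3.5}$$

Let $\mathcal M$ be the set of $m\ge10$ for which $z_m>\frac12$ or $z'_m>\frac12$. It has at most six elements, and $g_m(x)=g_m(x')=0$ for $m\notin\mathcal M$. With $\mu=\sum_{m\in\mathcal M}\mu_{m^3}\le1$, we get
$$|g|\le\mu(|r|+|\zeta|).$$

For $m\in\mathcal M$ put $u=z+e_m$ and $b=1-\sqrt2/\max\{|u|,\sqrt2\}$, and define $u',b'$ likewise. Then $(I-D_m)x=(0,bu)$. One of $|u|,|u'|$ exceeds $\frac32$, so $b+b'\ge\frac1{20}$. Since $b$ is nondecreasing in $|u|$,
$$\langle bu-b'u',\zeta\rangle=\tfrac12(b+b')|\zeta|^2+\tfrac12(b-b')(|u|^2-|u'|^2)\ge\tfrac1{40}|\zeta|^2.$$
Moreover $\mu_{(m+1)^3}\ge\mu_{m^3}^2$, because $(m+1)^6\le2m^6$ for $m\ge10$. The other terms of $A$ contribute nonnegative amounts to $\langle h,\zeta\rangle$. Hence
$$\langle h,\zeta\rangle\ge\mu^2|\zeta|^2/240.$$

If $|r|\le3|\zeta|$, it follows that $g^2\le3840\langle h,\zeta\rangle$. If $|r|>3|\zeta|$, then
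$$a=\frac{r^2-|\zeta|^2}{2|r|}\ge\tfrac49|r|\ge\tfrac13|g|.$$
In both cases
$$\|(g,h)\|^2\le g^2+|h|^2\le3841\big(a|g|+\langle h,\zeta\rangle\big).$$
By (3.5), inequality (1.1) holds with $\lambda=10^{-4}$.

*Step 4: a polygonal path.* Put $w_{1000}=(0,e_{10})$ and $w_{k+1}=R_kw_k$. The half-space projections in block $m$ turn $z$ from the direction $e_m$ to the direction $e_{m+1}$ in $N_m$ equal angles. Thus the second coordinate of $w_{m^3}$ is $\rho_me_m$, where
$$\rho_{10}=1,\qquad \rho_{m+1}=\rho_m\cos^{N_m}\frac{\pi}{2N_m}.$$
In particular,
$$\rho_m\ge1-\sum_{l\ge10}\frac{\pi^2}{8N_l}=1-\frac{\pi^2}{240}>\frac78.$$
By induction, the first coordinate of $w_{m^3+1}$ is
$$(-1)^{m+1}\big(\rho_m-\tfrac34\big). \tag{3.6}$$
These numbers alternate in sign and have modulus greater than $\frac18$.

Let $m^3\le k<(m+1)^3$, and let $x=(s,z)$ lie on the segment $I_k=[w_k,w_{k+1}]$. Then $R_kx=w_{k+1}$.

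Every $R_l$ with $l<k$, and every $D_{m'}$ with $m'<m$, fixes $x$. For an earlier block $m'$, this follows from $z_{m'}=0$ and $z_{m'+1}\ge0$. For an earlier half-space of the present block, it follows because the polar angle of $(z_m,z_{m+1})$ increases from $0$ to $\pi/2$ along the path. Finally, if $k>m^3$, then $(-1)^ms+z_m-\frac34=z_m-\rho_m\le0$, so $R_{m^3}$ fixes $x$.

Apart from $\mu_k$, the remaining weights in $A$ sum to at most $4\mu_{k+1}$. Therefore
$$\|Ax-\mu_k(x-w_{k+1})\|\le8\mu_{k+1}=4^{1-k}\mu_k\qquad(x\in I_k). \tag{3.7}$$

*Step 5: the iterates follow the path.* Let
$$G_nx=(1-\alpha_n)x+\alpha_nT\big((1-\beta_n)x+\beta_nTx\big).$$
Each $G_n$ is nonexpansive. Define $G_{n,k}:I_k\to I_k$ in the same way, with $T$ replaced by $x\mapsto x-\mu_k(x-w_{k+1})$. For $x\in I_k$, inequality (3.7) and a direct computation give
$$\|G_nx-G_{n,k}x\|\le2\cdot4^{1-k}\mu_k\alpha_n,\qquad \|G_{n,k}x-w_{k+1}\|\le(1-\mu_k\alpha_n)\|x-w_{k+1}\|.$$

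Take $x_1=w_{1000}$ and $t_{1000}=1$. Choose integers $t_{k+1}>t_k$ with
$$k\le\mu_k\sum_{t_k\le n<t_{k+1}}\alpha_n\le k+1.$$
On this interval, compare $\{x_n\}$ with the orbit of $w_k$ under the mappings $G_{n,k}$. We obtain
$$\|x_{t_{k+1}}-w_{k+1}\|\le\|x_{t_k}-w_k\|+2(k+1)4^{1-k}+2e^{-k}.$$
Summing over $k\ge1000$ gives $\|x_{t_k}-w_k\|<\frac1{100}$ for every $k$. Their first coordinates therefore differ by less than $\frac1{50}$. By (3.6), the first coordinates of $\{x_n\}$ do not converge. ∎

Finally, we show that weak compactness cannot be omitted from (A). For related characterizations by affine mappings, see [7].

**Theorem 3.6.** *A real Banach space $E$ is reflexive if and only if, in every equivalent norm, every strictly pseudocontractive self-mapping of a nonempty bounded closed convex subset has a fixed point.*

**Proof.** If $E$ is reflexive, apply Theorem 3.2. Otherwise take $\{e_n\}$ and $f$ from Theorem 2.1, and let $Y$ be the closed span of $\{e_n\}$. For $x=\sum t_ne_n\in Y$ put
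$$f_k(x)=t_1+\dots+t_k,\qquad P_lx=f_l(x)e_l+\sum_{n>l}t_ne_n.$$
The functional $f_k$ is $f$ composed with a basis projection. Hence both families are uniformly bounded. Direct computation shows that $P_1=I$, $P_kP_l=P_{\max\{k,l\}}$, and
$$f_k(P_lx)=\begin{cases}f_k(x),&l\le k,\\0,&l>k,\end{cases}\qquad x-P_lx=\sum_{k<l}f_k(x)(e_k-e_{k+1}).$$

Let $T=\sum_{l\ge1}3\cdot4^{-l}P_l$. Then
$$f_k(Tx)=(1-4^{-k})f_k(x),\qquad Ax=\sum_{k\ge1}4^{-k}f_k(x)(e_k-e_{k+1}).$$
Define an equivalent norm on $Y$ by
$$\|x\|_0^2=\sup_l\|P_lx\|^2+\sum_{k\ge1}2^{-k}f_k(x)^2,$$
and extend it to an equivalent norm on $E$. The mapping $T$ does not increase the first term, so
$$\|Tx\|_0^2\le\|x\|_0^2-\sum_k8^{-k}f_k(x)^2.$$
By the Cauchy–Schwarz inequality, $\big(\sum4^{-k}|f_k(x)|\big)^2\le\sum8^{-k}f_k(x)^2$. Consequently, for some $\lambda>0$,
$$\|Tx\|_0^2\le\|x\|_0^2-2\lambda\|Ax\|_0^2\qquad(x\in Y).$$
For each $j\in J(x)$ in the new norm, we also have $\|Tx\|_0^2\ge\|x\|_0^2-2\langle Ax,j\rangle$. Since $T$ is linear, (1.1) follows.

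As $P_le_n=e_{\max\{l,n\}}$, the bounded set $K=\overline{\operatorname{co}}\{e_n\}$ is invariant under $T$. A fixed point satisfies $f_k(x)=0$ for all $k$, and hence is $0$. But $f=1$ on $K$, so $T$ has no fixed point in $K$. ∎

**Remark 3.3.** The change of norm in Theorem 3.6 is necessary. Lin [11] constructed an equivalent norm on $\ell_1$ with the fixed point property, and Theorem 3.2(B) applies to it.

**Remark 3.4.** We have not used inequality (2.1) of [20], which reads
$$\|x-y\|^{q-2}\langle Ax-Ay,j(x-y)\rangle\ge\lambda^{q-1}\|Ax-Ay\|^q.$$
For $q<2$ it does not follow from (1.1). In the Euclidean plane, take $A(s,z)=(0,z)$ and $x-y=(1,t)$. As $t\to0$, the two sides have orders $t^2$ and $|t|^q$, respectively.

Our restart times are prescribed, but the restart points depend on the tests (1.4). Remark 3.2 and Theorem 3.5 show that the two standard nonadaptive approaches fail under (A).

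**Open Question:** Is there an iteration with prescribed convex coefficients and arbitrary memory that converges strongly for every strictly pseudocontractive self-mapping of a bounded closed convex set in every reflexive Banach space?

## References

1. Alspach, D. E., A fixed point free nonexpansive map, Proc. Amer. Math. Soc., 82, 423–424, 1981.
2. Browder, F. E., Semicontractive and semiaccretive nonlinear mappings in Banach spaces, Bull. Amer. Math. Soc., 74, 660–665, 1968.
3. Browder, F. E. and Petryshyn, W. V., Construction of fixed points of nonlinear mappings in Hilbert space, J. Math. Anal. Appl., 20, 197–228, 1967.
4. Bruck, R. E., A simple proof of the mean ergodic theorem for nonlinear contractions in Banach spaces, Israel J. Math., 32, 107–116, 1979.
5. Chidume, C. E., Abbas, M. and Ali, B., Convergence of the Mann iteration algorithm for a class of pseudocontractive mappings, Appl. Math. Comput., 194, 1–6, 2007.
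6. Chidume, C. E. and Zegeye, H., Approximate fixed point sequences and convergence theorems for Lipschitz pseudocontractive maps, Proc. Amer. Math. Soc., 132, 831–840, 2004.
7. Domínguez Benavides, T., Japón Pineda, M. A. and Prus, S., Weak compactness and fixed point property for affine mappings, J. Funct. Anal., 209, 1–15, 2004.
8. Genel, A. and Lindenstrauss, J., An example concerning fixed points, Israel J. Math., 22, 81–86, 1975.
9. Kato, T., Nonlinear semigroups and evolution equations, J. Math. Soc. Japan, 19, 508–520, 1967.
10. Khamsi, M. A., On normal structure, fixed-point property and contractions of type $(\gamma)$, Proc. Amer. Math. Soc., 106, 995–1001, 1989.
11. Lin, P. K., There is an equivalent norm on $\ell_1$ that has the fixed point property, Nonlinear Anal., 68, 2303–2308, 2008.
12. Matsushita, S. and Takahashi, W., Approximating fixed points of nonexpansive mappings in a Banach space by metric projections, Appl. Math. Comput., 196, 422–425, 2008.
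13. Neumann, E., Computational problems in metric fixed point theory and their Weihrauch degrees, arXiv:1506.05127, 2015.
14. OpenAI, Fixed points of nonexpansive maps in reflexive Banach spaces, preprint, github.com/openai/math, 2026.
15. Osilike, M. O. and Udomene, A., Demiclosedness principle and convergence theorems for strictly pseudocontractive mappings of Browder-Petryshyn type, J. Math. Anal. Appl., 256, 431–445, 2001.
16. Pełczyński, A., A note on the paper of I. Singer "Basic sequences and reflexivity of Banach spaces", Studia Math., 21, 371–374, 1962.
17. Reich, S., Strong convergence theorems for resolvents of accretive operators in Banach spaces, J. Math. Anal. Appl., 75, 287–292, 1980.
18. Singer, I., Basic sequences and reflexivity of Banach spaces, Studia Math., 21, 351–369, 1962.
19. Xu, Y. G., Ishikawa and Mann iterative processes with errors for nonlinear strongly accretive operator equations, J. Math. Anal. Appl., 224, 91–101, 1998.
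20. Zeng, L. C., Lee, G. M. and Wong, N. C., Ishikawa iteration with errors for approximating fixed points of strictly pseudocontractive mappings of Browder-Petryshyn type, Taiwanese J. Math., 10, 2006.
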